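\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title[Singular Seidel matrices]{Singular Seidel matrices and the exceptions to an inequality of Ghorbani}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S$ be the Seidel matrix of a uniformly random simple graph on $n$ vertices. We show that, for large $n$, the determinant of $S$ takes each integer value, including zero, with probability at most $e^{o(n)}/\sqrt{n!}$. Singular Seidel matrices exist only when $n\equiv 1\pmod 4$, and for large $n$ of this form we show that $S$ is singular with probability at least $1/\sqrt{n!}$. For these $n$ this determines, up to a subexponential factor, the number of singular Seidel matrices and the number of graphs that violate Ghorbani's inequality $|\det S|\geq n-1$.
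\end{abstract}

\maketitle

Let $G_n$ be a simple graph on $\{1,\dots,n\}$. Its Seidel matrix $S=S(G_n)$ has zero diagonal, and for $i\neq j$ the entry $S_{ij}$ is $-1$ or $1$ according as $i$ and $j$ are adjacent or not. Write $\lambda_1,\dots,\lambda_n$ for the eigenvalues of $S$. Haemers \cite{Haemers} conjectured that the complete graph minimizes the Seidel energy $\sum_i|\lambda_i|$, and this was proved in \cite{Ak}. While working on that problem, Ghorbani \cite{Ghorbani} found that each of the following conditions implies the other:
\begin{enumerate}
\item $|\det S|\geq n-1$,
\item $\sum_{i}|\lambda_i|^p\geq (n-1)^p+n-1$ for all $0<p<2$.
\end{enumerate}
Rizzolo \cite{Rizzolo} confirmed Ghorbani's conjecture that almost all graphs satisfy them, using the semicircle law and a theorem of Vershynin \cite{Versh}. This leaves the question of how many exceptions there are, and in particular of how many Seidel matrices are singular. Since $\det S\equiv 1-n\pmod 4$ \cite{GKMS}, singular ones can occur only when $n\equiv1\pmod 4$.

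If $G_n$ is uniformly random, then the entries of $S$ above the diagonal are independent uniform signs, so this is a singularity problem for a discrete random matrix. For a matrix of independent signs the singularity probability is $(1/2+o(1))^n$ \cite{Tikh}, and more precisely $(2+o(1))n^22^{-n}$ \cite{HSW}. For symmetric sign matrices an exponential bound was proved in \cite{CJMS}, see also \cite{LYY}, and the rate $(1/2+o(1))^n$ is obtained in the recent preprint \cite{OAI}. In these models the rate is that of the event that two rows agree. Seidel matrices have no such local source of singularity, because a null vector of $S$ cannot have a zero entry. The answer for them turns out to lie far below the exponential scale.

\begin{theorem}\label{thm main}
Let $S$ be the Seidel matrix of a uniformly random graph on $n$ vertices. For all sufficiently large $n$ the following hold.
\begin{enumerate}
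\item For every integer $x$ we have $\P(\det S=x)\leq \exp(n^{0.9999})/\sqrt{n!}$.
\item If $n\equiv 1\pmod 4$, then $\P(\det S=0)\geq 1/\sqrt{n!}$.
\end{enumerate}
\end{theorem}

We have not optimized the exponent $0.9999$. Consequences are given in Corollary \ref{cor}. One of them concerns Haemers' question of whether every singular Seidel matrix has a null vector with entries $\pm1$. Counterexamples were constructed in \cite{ACGNT}, and we find that all but an exponentially small proportion of singular Seidel matrices are counterexamples.

A column of $S$ carries only $n$ bits, so exposing the last column cannot give a bound below $2^{-n}$. Our main step, Proposition \ref{prop entropy}, shows that the class of a \emph{unit vector} in the cokernel of a slight enlargement of $S$ has entropy close to $\log\sqrt{n!}$, even after conditioning on a very rare event. A unit vector can therefore be treated like a random vector with large entries, and for such vectors the required bound is elementary number theory. This handles everything except singular matrices with a short null vector, which we count by Fourier analysis.

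The cokernel, its pairing, and the change in its invariant factors along a chain of minors are also the basis of \cite{OAI}. Conditionally independent copies are a standard device in entropic sumset theory \cite{Tao}. Our use of dissociated sets follows inverse Littlewood--Offord theory \cite{TaoVu}, and the lower bound adapts the integral method of McKay and Wormald \cite{MW}. For matrices of independent signs, a bound $n^{-(1/2+o(1))n}$ at nonzero values is conjectured in \cite{Vu}.

\medskip

We now fix notation. Throughout, $n$ is large, $|\cdot|$ is the Euclidean norm on vectors, and $\tO(\cdot)$ hides a fixed power of $\log n$. Put
\begin{gather*}
\ell=\tfrac12\log n!,\quad D=n^{0.001},\quad k=\lceil D\rceil,\quad N=2k,\quad r=n^{0.9},\quad \eta=n/D^2,\\
B=\lceil 10\log_2n\rceil,\qquad h=\lceil\log^4n\rceil,
\end{gather*}
and let $t\sim n/D^5$ be a multiple of $2BN$. Note that $rn\leq t^2$. For a set $W$ of indices, $e_W$ is the matrix whose columns are the unit vectors $e_i$, $i\in W$. We write $H$ for Shannon entropy and $\KL$ for relative entropy. Besides the chain rule and the inequalities of Han and Pinsker, we use the standard bounds
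\begin{equation}\label{eq KL}
P(\Omega)\leq\frac{\KL(P\|Q)+1}{\log(1/Q(\Omega))},\qquad P\Big(\frac{dP}{dQ}>e^z\Big)\leq\frac{\KL(P\|Q)+1}{z}.
\end{equation}

Modulo $2$ a Seidel matrix equals $\one\one^T-I$, whose kernel is contained in $\{0,\one\}$. Its corank is therefore at most one, both over $\R$ and modulo $2$, and all entries of a primitive null vector are odd.

Let $A$ be a symmetric integer matrix of order $m$. Let $\sigma_1\leq\dots\leq\sigma_m$ be its singular values, and write $\Z^m/A\Z^m\cong\bigoplus_i\Z/s_i$ with $s_i\geq0$ and $s_m\mid\dots\mid s_1$. Define
\[ M(A)=\prod_i\max(1,\sigma_i),\quad \Sigma_j(A)=\prod_{i>j}\sigma_i,\quad \Delta_j(A)=\prod_{i>j}s_i,\quad \rho_j(A)=\frac{\Sigma_j(A)}{\Delta_j(A)}.\]
Thus $\Delta_j(A)$ is the greatest common divisor of the minors of order $m-j$. By interlacing, adding $j$ rows and columns or a perturbation of rank $j$ changes the number of singular values below $1$ by $O(j)$. It changes $M$ by a factor $z^{O(j)}$ if both matrices have norm at most $z\geq2$.

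If $A$ is nonsingular, then $\rho_j(A)=\prod_{i\leq j}s_i/\sigma_i$. For each such $A$ we fix an isomorphism of the cokernel with $\bigoplus_i\Z/s_i$, and write $[u]$ for the image of $u\in\Z^m$. We denote by $\Gamma(A)$ this group together with the nondegenerate pairing $\langle[u],[u']\rangle=u^TA^{-1}u'\bmod 1$.

A \emph{cube of side $L$} is an integer translate of $\{0,\dots,L-1\}^m$.

\begin{lemma}\label{lem cube}
Suppose a subgroup $\Lambda$ of $\Z^m$ contains $m$ independent vectors with entries in $[-z,z]$, and $Y$ is uniform on a cube of side $L\geq10m^2z$. Then $Y$ lies in each coset of $\Lambda$ with probability between $1/2$ and $2$ times $[\Z^m:\Lambda]^{-1}$.
\end{lemma}

\begin{proof}
We may assume that these vectors generate $\Lambda$. Tiling by their parallelepiped shows that each coset has between $(L-2mz)^m/[\Z^m:\Lambda]$ and $(L+2mz)^m/[\Z^m:\Lambda]$ points in the cube.
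\end{proof}

We first discard some events that are much less likely than $1/\sqrt{n!}$.

\begin{lemma}\label{lem tame}
With probability at least $1-e^{-n\log^2n}$ the following hold.
\begin{enumerate}
\item Every principal submatrix $A$ of $S$ of order $m\geq n/2$ has at most $r$ singular values below $n^{0.3}$, and $M(A)=\sqrt{m!}\,e^{O(r)}$.
\item The cokernel of every principal submatrix can be generated by at most $r$ elements.
\item $\rho_k(S)\geq e^{\ell-\tO(n/D)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the index set of $A$ and $y\in\{n^{0.3},2n^{0.3}\}$, and put $\Phi_y=\log|\det(yI+iA)|$. The function $\log(x^2+y^2)$ of $x$ is a difference of convex $O(1/y)$-Lipschitz functions. Talagrand's inequality, applied as in \cite{GZ}, gives
\[\P(|\Phi_y-\E\Phi_y|>z)\leq C\exp(-z^2y^2/Cn).\]
Let $q_j$ be the sum of $y^{\mathrm{fix}(\pi)}$ over the involutions $\pi$ of $j$ points. The number of involutions is the sum of the character degrees of the symmetric group, so $q_j\geq\sqrt{j!}$. Evaluating $\sum q_jz^j/j!=e^{yz+z^2/2}$ at $z=\sqrt j$ gives $q_j^2\leq j!\,e^{O(n^{0.8})}$ for $j\leq n$. Only involutions contribute to $\E\det(yI+iA)$. Two permutations contribute to the second moment only if their cycles of length at least three agree up to orientation. Hence
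\[\E e^{\Phi_y}\geq q_m,\qquad \E e^{2\Phi_y}\leq\sum_j\binom mj(m-j+1)!\,q_j^2\leq m!\,e^{O(n^{0.8})}.\]
Together with the concentration bound, this shows that $\Phi_y=\frac12\log m!+O(n^{0.8})$ except with probability $\exp(-n^{1.1})$. Subtracting the estimates for the two values of $y$ gives $\sum_i\min(1,n^{0.6}/\sigma_i^2)=O(n^{0.8})$, and (1) follows by a union bound.

For the other parts we add one vertex at a time. Let $A$ be a fixed Seidel matrix of order $m$, and let $A'$ be its extension by a random column $c=\one-2\beta$. If $\beta_0,\dots,\beta_{B-1}$ are independent copies of $\beta$, then $Y=\sum2^i\beta_i$ is uniform on a cube of side $L=2^B$.

Let $k\leq j\leq m$, and let $c_i\in\Z/s_i$ be the coordinates of $c$ in the cokernel of $A$. Putting $A$ in Smith form and taking minors of $(A\ \,c)$ shows that $\Delta_j(A')$ divides $\zeta\Delta_j(A)$, where $\zeta=\gcd(s_j,c_1,\dots,c_j)$. A divisor $q$ of $s_j$ is odd, so the event $q\mid\zeta$ confines $\beta$ to a coset of a subgroup of index $q^j$ containing $A\Z^m$ and $q\Z^m$. Adjoining $e_1$ leaves the index at least $q^{j-1}$, and $e_1$ and the columns of $A$ span $\R^m$. Lemma \ref{lem cube} applied to $Y$ now gives $\P(q\mid\zeta)^B\leq2q^{1-j}$, whence $\E\zeta^{j/2B}\leq4$. Therefore $\E\Delta_j^{j/2B}\leq4^n$ for each principal submatrix, and $\log\Delta_j=\tO(n/j)$ except with probability $e^{-n\log^3n}$. The choice $j=\lceil r/2\rceil$ proves (2), and $j=k$ gives $\log\Delta_k(S)=\tO(n/D)$.

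It remains to bound $\Sigma_k(S)$ from below. Let $u_i$ be orthonormal eigenvectors of $A$ belonging to the $\sigma_i$, let $V$ be the span of $u_2,\dots,u_k$, and let $P_V$ be the projection onto $V$. Consider the volume of the image under $A'$ of $u_{k+1},\dots,u_m$ together with $u_k$ or $e_{m+1}$. It shows that
\[\Sigma_k(A')\geq\xi\,\Sigma_k(A),\qquad \xi=\max(\sigma_k,|P_Vc|).\]
We claim that $\P(\xi\leq\epsilon)^B\leq2(4L\epsilon)^{k-1}$. We may assume $\sigma_k\leq\epsilon\leq1/4L$. If $B$ copies of $c$ all satisfy $|P_Vc|\leq\epsilon$, then $Y$ lies in the set $\Omega$ of points of the cube whose projection is in a certain ball of radius $L\epsilon$. Take at least $(4L\epsilon)^{1-k}$ points $x$ in the unit ball of $V$ at mutual distances at least $4L\epsilon$. Since $\sigma_2>0$, we can round $(A|_V)^{-1}x$ to an integer vector $z_x$. Then $Az_x$ has entries at most $2n$ in size, and $|P_VAz_x-x|\leq\epsilon\sqrt n$. The sets $\Omega+Az_x$ are thus disjoint and lie in a cube of side $L+4n$. This proves the claim, which gives $\E(4L\xi)^{-k/2B}=O(1)$. By Markov's inequality and a union bound, except with probability $e^{-n\log^3n}$ we have
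\[\Sigma_k(S)\geq e^{-\tO(n/D)}\Sigma_k(A)\geq e^{-\tO(n/D)}|\det A|\]
for all principal submatrices $A$ of order at least $n-3r$.

Finally assume (1), and write $\det(zI-S)=\sum a_jz^j$. Taking $z=i$ gives $\sum|a_j|\geq M(S)$, while $|a_j|\leq2^{-j}\prod(2+\sigma_i)\leq2^{-j}4^rM(S)$. So $|a_j|\geq M(S)/2n$ for some $j\leq3r$, and some principal minor of order $n-j$ has absolute value at least $e^{\ell-\tO(r)}$. This proves (3).
\end{proof}

Call a Seidel matrix \emph{tame} if it has these three properties. A tame matrix may still have very small eigenvalues, and we remove them by adding a few \emph{auxiliary} rows and columns. For $R\subset\{1,\dots,n\}$ and an integer $K\geq1$ put
\[\tS=\begin{pmatrix}-KI&e_R^T\\ e_R&S\end{pmatrix}.\]
Let $T_1,\dots,T_h$ be consecutive intervals of $t$ indices, the last ending at $n$. For $0\leq b\leq h$ let $\tS_b$ be $\tS$ with the rows and columns in $T_{b+1},\dots,T_h$ deleted.

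\begin{lemma}\label{lem reg}
If $S$ is tame, there are $R$ and $K$ with $|R|\leq(h+1)r$ and $K\leq n^3$ such that every $\tS_b$ is invertible and $\|\tS_b^{-1}\|\leq n^{10}$. Each group $\Gamma(\tS_b)$ then has order $e^{\ell+\tO(t)}$ and is generated by $\tO(r)$ elements.
\end{lemma}

\begin{proof}
Let $A$ be the part of $S$ contained in $\tS_b$, and let $V$ be the span of its eigenvectors with eigenvalues in $[-1,1]$. Let $R_b$ index the rows of a largest maximal minor of a basis of $V$. By Cramer's rule $|x|\leq n|x_{R_b}|$ for $x\in V$, and hence $|x|\leq2n(|Ax|+|x_{R_b}|)$ for all $x$.

Put $R=\bigcup R_b$, and let $P$ be the projection onto the coordinates of $A$ that lie in $R$. For $0\leq z\leq1$, a unit eigenvector $x$ of $A+zP$ with eigenvalue in $[-1/4n,1/4n]$ has $|Px|\geq1/8n$. The eigenvalues are nondecreasing in $z$, and in this range they move with speed at least $1/64n^2$. The numbers $1/K$ with $K\leq n^3$ are $n^{-6}$-separated, so each eigenvalue of $A+P/K$ lies in $[-n^{-9},n^{-9}]$ for at most one such $K$. Some $K$ therefore avoids this for all eigenvalues and all $b$. Since $A+P/K$ is the Schur complement of $-KI$ in $\tS_b$, the norm bound follows. The last assertion follows from tameness, using interlacing for the order and coranks modulo primes for the generators.
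\end{proof}

A set $\mathcal E$ of tame Seidel matrices is \emph{admissible} if it has probability at least $e^{-2\ell}$ and one pair $(R,K)$ serves in Lemma \ref{lem reg} for all its members. The uniform law on $\mathcal E$ has relative entropy at most $2\ell$ with respect to the uniform law on all Seidel matrices.

\begin{proposition}\label{prop entropy}
If $S$ is uniform on an admissible set, then
\[H\big(\Gamma(\tS),([e_j])_{j\in T_h}\big)\geq t\ell-\tO(t^2).\]
\end{proposition}

\begin{proof}
For $0\leq a\leq b\leq b'\leq h$ let $W_1=T_{a+1}\cup\dots\cup T_b$, $W_2=T_{b+1}\cup\dots\cup T_{b'}$ and $W=W_1\cup W_2$. Let $C$ consist of the columns of $\tS$ indexed by $W_2$, restricted to the rows of $\tS_b$, and put $U=(e_{W_1}\ \,C)$. Let $X(a,b,b')$ consist of $\Gamma=\Gamma(\tS_b)$ and the classes in it of the columns of $U$.

We first show that the entropy of $X(a,b,b')$ hardly depends on $b$. Let $F(a,b')$ be the entropy of the random lattice
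\[\mathcal L=\{(z_W,y_W): z\text{ is an integer vector and } y=\tS_{b'}z\text{ vanishes outside }W\}.\]
We claim that
\begin{equation}\label{eq shift}
H(X(a,b,b'))=F(a,b')+\tO(t^2).
\end{equation}
Let $z'$ be the part of $z$ outside $W_2$. The condition on $z$ says that $\tS_bz'=Up$, where $p=(y_{W_1},-z_{W_2})$. So $p$ ranges over exactly the lattice $\mathcal R$ of relations among the classes of the columns of $U$, and
\[(z_{W_1},\ y_{W_2}-S_{W_2W_2}z_{W_2})=U^T\tS_b^{-1}Up.\]
Now $X(a,b,b')$ determines $\mathcal R$, and it determines $U^T\tS_b^{-1}U$ modulo $1$. The integer part of that matrix and the block $S_{W_2W_2}$ take $e^{\tO(t^2)}$ values, and given these as well we know $\mathcal L$. Conversely, $\mathcal L$ determines $\mathcal R$, and $X(a,b,b')$ is then specified by $\Gamma$ and an embedding of $\Z^W/\mathcal R$ in $\Gamma$. Both groups have $\tO(r)$ generators, so there are $e^{\tO(rn)}$ possibilities. This proves \eqref{eq shift}.

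Next we show that the columns of $S$ have more entropy than the unit vectors, unless the latter are already nearly uniform. Let $1\leq a\leq b<h$ and $b'=b+1$, so that $C$ has $t$ columns. Put $\kappa=2B$, $\vartheta=1-1/\kappa$, and
\[X_0=X(a,b,b),\qquad X_1=X(a,b,b'),\qquad X_2=X(a-1,b,b').\]
We claim that
\begin{equation}\label{eq gain}
H(X_1)-H(X_0)\geq(1-\vartheta)t\ell+\vartheta\big(H(X_2)-H(X_1)\big)-\tO(t^2).
\end{equation}
Divide the columns of $C$ into groups of $\kappa$, and add the columns of each group with the weights
\[1,1,2,2,4,4,\dots,2^{B-1},2^{B-1}.\]
Call the resulting matrix $Y$. The left side of \eqref{eq gain} is
\begin{equation}\label{eq split}
H([Y]\mid X_0)+H([C]\mid X_0,[Y]).
\end{equation}
If the signs in $C$ were independent and uniform, the $t/\kappa$ columns of $Y$ would be independent. Given one summand of each weight, a column would be a fixed vector plus twice a uniform point of a cube of side $2^B$ in the non-auxiliary coordinates. The auxiliary coordinates and the factor $2$ each cost a factor $e^{\tO(r)}$ in Lemma \ref{lem cube}, so the class of the column would have atoms of size at most $e^{-\ell+\tO(t)}$. Under the actual law, the first term of \eqref{eq split} is therefore at least
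\[H([Y]\mid\tS_b)\geq(t/\kappa)(\ell-\tO(t))-2\ell.\]

For the second term, use Han's inequality to choose $T'\subset T_a$ with $|T'|=\vartheta t$ such that $g=([e_j])_{j\in T'}$ satisfies $H(g\mid X_1)\geq\vartheta(H(X_2)-H(X_1))$. Resample the entries of $S$ in $T'\times T_{b'}$, and their transposes, from their conditional law given $Y$ and all other entries. This replaces $C$ by a matrix $C'$, preserves the law of $S$, and does not change $\tS_b$ or $Y$. If $E$ consists of the rows of $C'-C$ in $T'$, then $[C']-[C]=gE$. Hence
\begin{equation}\label{eq resample}
H([C]\mid X_0,[Y])=H([C']\mid X_0,[Y])\geq H([C']\mid X_1)=H(gE\mid X_1).
\end{equation}

We show that $gE$ nearly determines $g$, using Odlyzko's rank argument \cite{Odl}. Suppose first that the same resampling is carried out under the uniform law on all Seidel matrices. The rows of $E$ are then independent. Each consists of $t/\kappa$ independent pieces, which lie in the hyperplane of $\R^\kappa$ orthogonal to the weights. That hyperplane is spanned by the changes made by two kinds of moves: $(+,-)\leftrightarrow(-,+)$ at weights $2^i,2^i$, and $(+,+,-)\leftrightarrow(-,-,+)$ at weights $2^i,2^i,2^{i+1}$. Each move, applied to $C'$ when possible, is a measure-preserving involution that acts with probability at least $1/4$. So a piece lies in a given proper affine subspace of the hyperplane with probability at most $7/8$.

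The rows lie in a space of dimension $\vartheta t$. Exposing the pieces in order shows that a row lies in a given subspace of codimension at least $r$ in this space with probability at most $(7/8)^{r/\kappa}$. Summing over the choice of a basis among the rows, we get
\[\P(\operatorname{rank}E\leq\vartheta t-r)\leq2^t(7/8)^{r^2/\kappa}.\]
The actual joint law of $S$ and its resampled copy has relative entropy at most $4\ell$ with respect to the one just considered. By \eqref{eq KL}, the actual probability of this event is $\tO(n/r^2)$.

Outside this event, the Smith form of $E$ shows that the kernel of $g\mapsto gE$ has at most $|\Gamma|^r((2t)^t)^{\tO(r)}=e^{\tO(rn)}$ elements. The kernel always has at most $|\Gamma|^t$ elements, and $H(E)=O(t^2)$. Thus $H(g\mid X_1)\leq H(gE\mid X_1)+\tO(t^2)$. With \eqref{eq resample} this proves \eqref{eq gain}.

To finish, put $f(a,b)=(b-a)t\ell-F(a,b)$, so that $f(a,a)=0$ and $f\leq ht\ell$. By \eqref{eq shift} and \eqref{eq gain},
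\[f(a,b)\leq\frac{f(a,b-1)+\vartheta f(a-1,b)}{1+\vartheta}+\tO(t^2)\qquad(1\leq a<b\leq h).\]
Starting at $(h-1,h)$, run the random walk described by this inequality until $a=b$ or until $h-1$ steps have been taken. The length $b-a$ has drift at most $-1/2\kappa$. By Hoeffding's inequality the walk fails to reach $a=b$ with probability at most $\exp(-(h-1)/8\kappa^2)\leq n^{-10}$. Hence $f(h-1,h)\leq\tO(t^2)$, and \eqref{eq shift} applied to $X(h-1,h,h)$ completes the proof.
\end{proof}

We turn to the effect on the determinant of one random column with large entries. Let $\omega(d)$ be the number of distinct prime factors of $d$, and put
\[\phi(d)=\prod_{p\mid d}\frac{16}{p}\quad(d\neq0),\qquad\phi(0)=1.\]
For $\epsilon>0$ we have $\sum_{d\geq1}\phi(d)d^{-\epsilon}=\prod_p\big(1+\frac{16}{p(p^\epsilon-1)}\big)\leq e^{O(1/\epsilon)}$. Taking $\epsilon=n^{-1/2}$ gives
\begin{equation}\label{eq rankin}
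\sum_{|d|\leq e^{\ell+\eta}}\phi(d)\leq e^{\tO(\sqrt n)}.
\end{equation}
Let $A$ be a symmetric integer matrix with determinant $d\neq0$. Let $d'$ be an integer with $|d'|\leq e^{\ell+\eta}$, and write $d'/d=u/w$ in lowest terms with $w>0$. We call $d'$ \emph{exceptional for $A$} if at least one of the following holds:
\begin{enumerate}
\item[(E1)] $\rho_1(A)\geq e^{2\eta}$ and $|u|<e^{-2\eta}\rho_1(A)$,
\item[(E2)] $\phi(d')\geq e^{\eta}4^{\omega(d)}/w$.
\end{enumerate}

\begin{lemma}\label{lem large}
Suppose that $A$ has order $m\leq2n$, entries in $[-n^N,n^N]$, and determinant $d$ with $0<|d|\leq e^{\ell+\eta}$. Let $Y$ be uniform on a cube of side $n^{2N}$ inside $[-n^{3N},n^{3N}]^m$, let $\mu\in\Z$, and put
\[d'=\det\begin{pmatrix}A&Y\\Y^T&\mu\end{pmatrix}.\]
Then $d'$ takes each value with probability at most $2\phi(d)$, and it is exceptional for $A$ with probability at most $e^{-\eta/10}$.
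\end{lemma}

\begin{proof}
Write $s=s_1(A)$, $\sigma=\sigma_1(A)$, $Q(y)=y^TA^{-1}y$ and $\theta=d'/d=\mu-Q(Y)$. Modulo $1$, the number $\theta$ depends only on $[Y]$. For statements about $\theta$ modulo $1$, Lemma \ref{lem cube} lets us take $[Y]$ uniform at the cost of a factor $2$. We may do so by taking $Y$ uniform modulo $s$.

For each odd prime $p\mid d$, the integer quadratic form $sQ$ is nonzero modulo $p$, so it takes each value modulo $p$ with probability at most $2/p$. The Chinese remainder theorem gives the first assertion.

Multiplying $[Y]$ by units modulo $s$ preserves its law. It moves a value of $\theta$ with denominator $w$ through at least $w/(2\cdot4^{\omega(w)})$ values modulo $1$. Each such value therefore has probability at most $4^{\omega(d)+1}/w$. By \eqref{eq rankin}, (E2) has probability at most $e^{-\eta/2}$.

Since $|u|=w|\theta|$, for (E1) it is enough to bound the probabilities of $w\leq e^{-\eta}s$ and of $|\theta|\leq e^{-\eta}/\sigma$, assuming $s/\sigma\geq e^{2\eta}$. For uniform $[Y]$, squaring the Gauss sum gives
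\begin{equation}\label{eq gauss}
|\E e^{2\pi ij\theta}|^2\leq\P(2j[Y]=0)\leq\gcd(2j,s)/s\qquad(j\in\Z).
\end{equation}
For $q\mid s$ it follows that $\P(q\mid s\theta)\leq q^{-1}\sum_{j\bmod q}(2\gcd(j,q)/q)^{1/2}=O(q^{-2/5})$. Summing over the divisors $q\geq e^\eta$ of $s$, we obtain
\[\P(w\leq e^{-\eta}s)\leq O(e^{-\eta/5})\prod_{p\mid s}(1-p^{-1/5})^{-1}\leq e^{-\eta/5+\tO(n^{0.8})}.\]

If $\sigma\geq e^{-\eta/2}$, then $s\geq e^{3\eta/2}$. By \eqref{eq gauss} and a Fej\'er kernel of order about $e^{\eta/2}$, the number $\theta$ is within $e^{-\eta/2}$ of an integer with probability $O(e^{-\eta/2})$. This settles the second event in this case.

If $\sigma<e^{-\eta/2}$, we return to the cube. Let $x$ be a unit eigenvector for the eigenvalue $\pm\sigma$, and for $\xi\in[0,1]$ round $\xi A^{-1}x$ to an integer vector $z_\xi$. Let $Y'$ be uniform on the cube enlarged by $n^{N+2}$ on every side. For each $\xi$, the law of $Y$ is at most twice the law of $Y'+Az_\xi$. Moreover
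\[Q(Y'+Az_\xi)=Q(Y'+\xi x)+O(n^{4N}),\]
and $Q(Y'+\xi x)$ is a quadratic polynomial in $\xi$ with leading coefficient $\pm1/\sigma$. Averaging over $\xi$ gives $\P(|\theta|\leq e^{-\eta}/\sigma)=O((e^{-\eta}+\sigma n^{4N})^{1/2})\leq e^{-\eta/5}$.
\end{proof}

The next lemma turns this into a count of classes for a \emph{fixed} column. Let $W$ be a set of at most $2t$ indices that contains the auxiliary ones. Let $\mathcal F$ be a subset of an admissible set on which
\begin{equation}\label{eq pins}
\Gamma=\Gamma(\tS),\qquad\det\tS,\qquad([e_i])_{i\in W},\qquad(\tS^{-1})_{WW}
\end{equation}
are constant. For $S\in\mathcal F$ consider the symmetric matrices
\[A(S)=\begin{pmatrix}S+E&U\\U^T&V\end{pmatrix},\qquad A^+(S)=\begin{pmatrix}S+E&U&c\\U^T&V&c'\\c^T&c'^T&0\end{pmatrix}.\]
Here $E,U,V,c,c'$ are fixed and have integer entries in $[-n^{N-1},n^{N-1}]$. The matrix $E$ is supported on $W\times W$, and $U$ has at most $2N$ columns, all supported on $W$. Vectors are extended by zero to the auxiliary coordinates. By interlacing, both determinants are at most $e^{\ell+\eta}$ in absolute value.

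\begin{lemma}\label{lem transfer}
The number $d=\det A(S)$ is constant on $\mathcal F$. Moreover:
\begin{enumerate}
\item The matrices $S\in\mathcal F$ with a given value of $\det A^+(S)$ yield at most $|\Gamma|e^{\tO(tD)}\phi(d)$ different classes $[c]\in\Gamma$.
\item If $d\neq0$, the matrices $S\in\mathcal F$ for which $\det A^+(S)$ is exceptional for $A(S)$ yield at most $|\Gamma|e^{-\eta/20}$ different classes $[c]$.
\end{enumerate}
\end{lemma}

\begin{proof}
As far as determinants are concerned, and up to a fixed sign, deleting the auxiliary rows and columns of $\tS$ amounts to bordering it by the corresponding unit vectors. Adding $E$ amounts to bordering it by $(e_W\ \,0)$ with corner $\left(\begin{smallmatrix}0&I\\I&E_{WW}\end{smallmatrix}\right)$. Taking the Schur complement of $\tS$, we see that $\det A(S)$ depends only on \eqref{eq pins}. In the same way, suppose that in $A^+(S)$ we replace $c$ by the non-auxiliary part of a vector $y$, and the last diagonal entry by $\mu$. Then the determinant depends only on \eqref{eq pins}, on $(\tS^{-1}y)_W$, and on $\mu-y^T\tS^{-1}y$.

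Part (1) is trivial for $d=0$, so let $d\neq0$. Choose $S_*\in\mathcal F$ maximizing $\rho_1(A(S_*))$. An integer that is exceptional for some $A(S)$ is then exceptional for $A(S_*)$. Let $Y$ be uniform on $\{0,\dots,n^{2N}-1\}^{n+|R|}$. Suppose that its class for $S_*$ equals the class of $c$ for some $S\in\mathcal F$. Put
\[z=(\tS^{-1}c)_W-(\tS_*^{-1}Y)_W,\qquad y=Y+\tS_*e_Wz,\qquad\mu=y^T\tS_*^{-1}y-c^T\tS^{-1}c.\]
Because the pairings agree, $z$ and $\mu$ are integral. Also $|z|\leq n^{2N+11}$ and $|\mu|\leq n^{5N}$. By the first paragraph, bordering $A(S_*)$ by $(y,c')$ with corner $\mu$ gives the determinant $\det A^+(S)$.

There are $e^{\tO(tD)}$ possible pairs $(z,\mu)$. For a fixed pair, $y$ is uniform on a cube. Replacing $c'$ by a uniform point of a cube of side $n^{2N}$ containing it costs a factor of at most $n^{4N^2}$. We can then apply Lemma \ref{lem large} to $A(S_*)$. Both parts follow, since by Lemma \ref{lem cube} each class is taken by $Y$ with probability at least $1/(2|\Gamma|)$.
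\end{proof}

Given an integer vector, call a set of indices \emph{dissociated} if the corresponding entries have distinct subset sums. Let $J_0$ consist of the first $\lceil D^7\rceil$ indices of $S$.

\begin{proposition}\label{prop main}
Let $\mathcal E$ be an admissible set whose members all have determinant $x$. If $x=0$, assume that $J_0$ is dissociated for the null vector of each member. Then $\mathcal E$ has probability at most $e^{-\ell+\tO(n/D)}$.
\end{proposition}

\begin{proof}
Let $p$ be the probability of $\mathcal E$. In this proof $S$ is uniform on $\mathcal E$ and $\Gamma=\Gamma(\tS)$. We resample a block of $S$ to obtain a second member $S'$ of $\mathcal E$, and show that few changes of the block can preserve the determinant.

\emph{Step 1: choice of the block.} Let $W_0$ consist of the auxiliary indices, $J_0$ and $T_h$. Let $\Pi_0$ record $\Gamma$, $\det\tS$, the classes $[e_i]$ for $i\in W_0\setminus T_h$, and, on $W_0\times W_0$, the entries of $\tS$ and the integer parts of the entries of $\tS^{-1}$. Then $H(\Pi_0)=\tO(t^2)$.

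Divide $T_h$ into parts $J_1,\dots,J_{t/N}$ of size $N$. Put $g_\tau=([e_j])_{j\in J_\tau}$ and $\Pi_\tau=(\Pi_0,g_1,\dots,g_\tau)$. By Proposition \ref{prop entropy}, the nonnegative numbers
\[\alpha_\tau=N\,\E\log|\Gamma|-H(g_\tau\mid\Pi_{\tau-1})\]
have sum $\tO(t^2)$.

Let $Q_\tau$ be the set of unordered pairs of indices lying in two different sets among $J_0,\dots,J_\tau$. Let $\beta_\tau$ be the conditional relative entropy, with respect to uniform signs, of the entries of $S$ in $Q_\tau\setminus Q_{\tau-1}$ given those outside $Q_\tau$. The chain rule gives $\sum\beta_\tau\leq2\ell$. Define $\beta'_\tau$ in the same way, using only the entries in $J_{\tau-1}\times J_\tau$. By subadditivity of entropy, its average over the orderings of $J_1,\dots,J_{\tau-1}$ is at most $\beta_\tau/(\tau-1)$. Choosing the order of the parts and an index $\tau\geq t/2N$ at random, we find a choice with
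\[\alpha_{\tau-1}+\alpha_\tau=\tO(n/D^4),\qquad\beta_\tau=\tO(D^6),\qquad\beta'_\tau=o(1).\]
By \eqref{eq KL}, with probability $1-o(1)$ the observed values satisfy
\begin{equation}\label{eq flat}
\P(g_i\mid\Pi_{i-1})\leq e^{n/D^3}|\Gamma|^{-N}\qquad(i=\tau-1,\tau).
\end{equation}

Let $S'$ be uniform among the members of $\mathcal E$ that agree with $S$ outside $Q_\tau$. Then $S$ and $S'$ have the same law, and they are independent given the entries outside $Q_\tau$. With $J=J_\tau$, write
\[S'-S=E+Ze_J^T+e_JZ^T,\]
where $E$ and the $N$ columns of $Z$ are supported on $J_0\cup\dots\cup J_{\tau-1}$. Let $Z_0$ be the square matrix formed by the rows of $Z$ in $J_{\tau-1}$.

A square matrix with independent entries, each uniform on two values, is invertible with probability at least $\prod_{i\geq1}(1-2^{-i})>0.28$. Conditioning on $S'$ and using $\beta'_\tau=o(1)$ in Pinsker's inequality, we see that $Z_0$ is invertible with probability at least $1/4$. Suppose $x=0$, and let $v'$ be the null vector of $S'$. If the entries of $S$ in $Q_\tau\setminus Q_{\tau-1}$ were uniform and independent of $S'$, the event $Z^Tv'=0$ would have probability at most $2^{-|J_0|}$. By \eqref{eq KL} and the bound on $\beta_\tau$, its actual probability is $o(1)$.

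\emph{Step 2: a determinant with large radical.} Put
\[d_*=\det\begin{pmatrix}S'&Z\\Z^T&0\end{pmatrix}=\det\begin{pmatrix}S+E&Z\\Z^T&0\end{pmatrix}.\]
We show that, with probability at least $1/4-o(1)$,
\begin{equation}\label{eq radical}
\phi(d_*)\leq e^{-\ell+\tO(n/D)}.
\end{equation}

First fix any possible value of $Z$ with $q=\det Z_0\neq0$. Let $c_1,\dots,c_N$ be the columns of $Z\operatorname{adj}Z_0$, in any order. Their entries are at most $(2N)^N$ in size. Each $c_i$ is $qe_{j_i}$ plus a vector supported on $J_0\cup\dots\cup J_{\tau-2}$, where $j_1,\dots,j_N$ enumerate $J_{\tau-1}$. Let $A_i$ be $S'$ bordered by $c_1,\dots,c_i$ with zero corner, and let $d_i=\det A_i$. Call step $i$ exceptional if $d_{i-1}\neq0$ and $d_i$ is exceptional for $A_{i-1}$.

Fix the values of $\Pi_{\tau-2}$ and $[e_{j_1}],\dots,[e_{j_{i-1}}]$ for $S'$. This fixes the data \eqref{eq pins} for the corresponding set $W$, and $[c_i]$ determines $[e_{j_i}]$ up to $|q|^{\tO(r)}$ choices. By Lemma \ref{lem transfer}(2), for each value of $\Pi_{\tau-2}$ at most $|\Gamma|^Ne^{-\eta/30}$ values of $g_{\tau-1}$ come from a matrix $S'$ with an exceptional step. There are $e^{O(tD)}$ choices of $Z$ and of the order. Applying \eqref{eq flat} to $S'$, we conclude that with probability $1-o(1)$ there is no exceptional step for any of these choices.

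Assume this, and assume that the actual $Z_0$ is invertible and, if $x=0$, that $Z^Tv'\neq0$. If $x\neq0$, then $A_0=S'$ is nonsingular. If $x=0$, order the columns so that $c_1^Tv'\neq0$. Then $A_1$ is nonsingular, and $\rho_{k+1}(A_1)\geq\rho_k(S')$ because $S'$ is a submatrix of $A_1$. In both cases $\rho_k(S')\geq e^{\ell-\tO(n/D)}$.

Consider a step from a nonsingular $A=A_{i-1}$ to $A'=A_i$, and suppose $\rho_j(A)\geq e^{\ell/2}$ for some $1\leq j\leq k+1$. Unprimed invariants below refer to $A$. We have $\rho_1\geq\rho_j^{1/j}\geq e^{2\eta}$. Write $d_i/d_{i-1}=u/w$ in lowest terms. Since (E1) fails, $|u|\geq e^{-2\eta}\rho_1$, and in particular $A'$ is nonsingular. As $w\mid s_1$ and $|u|/w\leq|c_i|^2/\sigma_1$, we get
\begin{equation}\label{eq gcd}
\gcd(u,s_1)\leq s_1/w\leq e^{3\eta}.
\end{equation}
The number $w/u$ is an entry of $A'^{-1}$, so $u\mid s_1(A')$. The cokernel of $A'$ maps onto a quotient of the cokernel of $A$ by a cyclic subgroup, so $s_{m+1}\mid s_m(A')$ for each $m$. Restricting to vectors orthogonal to the new column shows that $\sigma_m(A')\leq\sigma_{m+1}$. By \eqref{eq gcd} we have $s_1(A')\geq e^{-5\eta}\rho_1s_2$, and so
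\[\rho_{j-1}(A')\geq e^{-5\eta}\rho_j(A)\quad\text{if }j\geq2.\]
For every $j$ we also have $s_1(A')\geq e^{-2\eta}\rho_1(A)$, and hence $\rho_1(A')\geq e^{-3\eta}\rho_1(A)$.

Since $N\eta=O(n/D)$, induction gives $\rho_1(A_i)\geq e^{\ell-\tO(n/D)}$ for $i\geq k+1$. Thus $s_1(A_i)\geq e^{\ell-\tO(n/D)}$ for $i\geq k+2$. For $i\geq k+3$, the failure of (E2) and \eqref{eq gcd} now give
\[16^{\omega(d_i)}e^{-\ell-\eta}\leq\phi(d_i)\leq4^{\omega(d_{i-1})}e^{-\ell+\tO(n/D)}.\]
So $\omega(d_i)\leq\omega(d_{i-1})/2+\tO(n/D)$. Iterating gives $\omega(d_{N-1})=\tO(n/D)$, and then $\phi(d_N)\leq e^{-\ell+\tO(n/D)}$. Finally $d_N=q^{2N-2}d_*$, so $\phi(d_*)\leq|q|\phi(d_N)$. This proves \eqref{eq radical}.

\emph{Step 3: counting.} Fix the value of $\Pi_{\tau-1}$ for $S$. It determines the entries of $S$ in $Q_\tau$, and so leaves $2^{|Q_\tau|}$ candidates for $S'-S$. Fix one of them, and let $d'_i$ be the leading principal minor of order $n+N+i$ of
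\[\begin{pmatrix}S+E&Z&e_J\\Z^T&0&-I\\e_J^T&-I&0\end{pmatrix}.\]
Then $d'_0=d_*$, which depends only on what has been fixed. Since $N$ is even, a Schur complement gives $d'_N=\det(S+E+Ze_J^T+e_JZ^T)$.

By Lemma \ref{lem transfer}, the first $i-1$ coordinates of $g_\tau$ determine $d'_{i-1}$. Given these, each value of $d'_i$ allows at most $|\Gamma|e^{\tO(tD)}\phi(d'_{i-1})$ values of the next coordinate. Sum over $d'_1,\dots,d'_{N-1}$ using \eqref{eq rankin}. The number of values of $g_\tau$ that occur with $d'_N=x$ is then at most
\begin{equation}\label{eq count}
|\Gamma|^Ne^{\tO(n/D^3)}\phi(d_*).
\end{equation}

With probability at least $0.99$, at least $p\,2^{|Q_\tau|}/100$ members of $\mathcal E$ agree with $S$ outside $Q_\tau$. For such $S$, each candidate for $S'-S$ has conditional probability at most $100/(p\,2^{|Q_\tau|})$. This event, \eqref{eq flat} and \eqref{eq radical} hold together with probability at least $1/5$, and $\det S'=x$ always holds. Summing over $\Pi_{\tau-1}$, over the candidates satisfying \eqref{eq radical}, and over the values of $g_\tau$ counted in \eqref{eq count}, we obtain
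\[\frac15\leq\frac{100}{p}\,e^{\tO(n/D^3)}\,e^{-\ell+\tO(n/D)}.\qedhere\]
\end{proof}

It remains to deal with short null vectors. From now on $S$ is again uniform on all Seidel matrices, and for real $z$ we write $\|z\|$ for the distance to the nearest integer. For $v\in\Z^n$ and $\theta\in\R^n$ put $x_{ij}=\theta_iv_j+\theta_jv_i$. Fourier inversion and the inequality $|\cos\pi z|\leq e^{-\pi^2\|z\|^2/2}$ give
\begin{equation}\label{eq fourier}
\P(Sv=0)=2^{-n}\int_{[0,2)^n}\prod_{i<j}\cos\pi x_{ij}\,d\theta\leq\int_{(\R/\Z)^n}e^{-\pi^2\Psi/2}\,d\theta,
\end{equation}
where $\Psi=\sum_{i<j}\|x_{ij}\|^2$. Let $\gamma_\sigma$ be the centered Gaussian density with variance $\sigma^2$. By Poisson summation,
\begin{equation}\label{eq poisson}
1-2e^{-\pi^2\sigma^2/2}\leq2\sum_{u\text{ odd}}\gamma_\sigma(u)=\sum_{j\in\Z}(-1)^je^{-\pi^2j^2\sigma^2/2}\leq1.
\end{equation}
Also, for nonzero $v\in\R^m$,
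\begin{equation}\label{eq like}
\Big(\frac{2}{\pi|v|^2}\Big)^{m/2}\geq\Big(\frac em\Big)^{m/2}\prod_{i=1}^m2\gamma_\sigma(v_i),
\end{equation}
with equality when $|v|^2=m\sigma^2$.

\begin{proposition}\label{prop short}
The sum of $\P(Sv=0)$ over all $v$ whose entries are odd and at most $\exp(n^{0.01})$ in absolute value is at most $e^{-\ell+O(n^{0.92})}$.
\end{proposition}

\begin{proof}
We sum the last integral in \eqref{eq fourier} over $v$. The pairs $(v,\theta)$ with $\Psi>n^{1.02}$ contribute at most $e^{-2\ell}$ in total. Given any other pair, put $\delta=n^{-0.1}$, and call $i\neq j$ \emph{partners} if $\|x_{ij}\|>\delta$. There are at most $n^{1.22}$ pairs of partners.

Let $a$ be the largest power of $2$ such that at least $n^{0.9}$ indices have $a/2<|v_i|\leq a$. Discard the $O(n^{0.91})$ indices that have $|v_i|>a$ or more than $n^{0.6}$ partners. Let $T$ be a maximal dissociated subset of the others, and note that $d=|T|\leq2n^{0.01}$. By maximality, every remaining $v_i$ lies in the set $P$ of odd numbers of the form $\sum_{j\in T}\epsilon_jv_j$ with $\epsilon_j\in\{0,\pm1\}$. Let $W$ consist of the remaining indices that are outside $T$ and have no partner in $T$. Then
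\[m:=|W|=n-O(n^{0.91}),\qquad\sigma^2:=|v_W|^2/m\geq a^2n^{-0.1}/8.\]
There are $e^{O(n^{0.92})}$ choices for $a,\sigma,T,W$ and the entries of $v$ outside $W$. Fix them, and consider only the pairs $(v,\theta)$ that produce them. Put
\[\Theta(z)=\{\xi\in\R/\Z:\|\xi v_j\|\leq z\text{ for all }j\in T\},\]
and let $\nu$ be the number of arcs that make up $\Theta(2\delta)$.

Fix also $v_W$ and the coordinates of $\theta$ outside $W$, and let $\theta^0$ be one point under consideration. Every other such point has $\theta_i\in\theta^0_i+\Theta(2\delta)$ for $i\in W$, so it lies in one of $\nu^m$ boxes. If $i,j\in W$ are not partners for $\theta^0$, then $\|x_{ij}\|\leq(4d+1)\delta<1/2$ throughout each box. So $\|x_{ij}\|^2$ is the square of an affine function on the box.

The sum of these squares has quadratic part $Q$, where $Q_{ij}$ is $0$ or $v_iv_j$ according as $i\neq j$ are partners for $\theta^0$ or not, and $Q_{ii}$ is the sum of $v_j^2$ over the non-partners $j\in W\setminus\{i\}$. The squared Hilbert--Schmidt norm of $Q/(m\sigma^2)-I$ is at most $n^{0.6}+2$. Hence all but $O(n^{0.8})$ eigenvalues of $Q$ exceed $(1-n^{-0.1})m\sigma^2$. A box has sides at most $1$, so adding $I/n$ to $Q$ changes the integrand by a bounded factor. The integral over a box is therefore at most
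\[O(1)\,(2/\pi)^{m/2}\det(Q+I/n)^{-1/2}\leq e^{O(n^{0.9})}\Big(\frac2{\pi m\sigma^2}\Big)^{m/2}.\]
Sum over the boxes, and then over $v_W\in P^m$ using the case of equality in \eqref{eq like}. Since $(e/m)^{m/2}=e^{-\ell+O(n^{0.92})}$, it is enough to prove that
\begin{equation}\label{eq oneD}
2\nu\sum_{u\in P}\gamma_\sigma(u)\leq1.
\end{equation}

Dividing $v_T,P,a,\sigma$ by the odd number $\gcd(v_T)$ divides $\nu$ by the same number, and leaves the left side unchanged. So we may assume $v_T$ is primitive. If $\nu=1$, then \eqref{eq oneD} follows from \eqref{eq poisson}.

Suppose $\nu\geq2$. For $z<1/2$, the arcs of $\Theta(z)$ correspond to the elements of
\[\mathcal K(z)=\{y\in\Z^T/\Z v_T:\ \max_j|\xi v_j-y_j|\leq z\text{ for some }\xi\in\R\},\]
and $\mathcal K(z)+\mathcal K(z')\subset\mathcal K(z+z')$. The ambient group is torsion-free, so $|\mathcal K(2j\delta)|\geq j(\nu-1)+1$. Thus $\Theta(1/12d)$ has at least a constant times $\nu/(d\delta)$ arcs. They extend to distinct arcs of $\Theta(1/6d)$, each of length at least $1/(12da)$. On $\Theta(1/6d)$ we have $\sum_{u\in P}\cos2\pi\xi u\geq|P|/2$, so by Parseval's identity this set has measure at most $4/|P|$. Therefore
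\[\nu|P|/\sigma=O(d^2\delta a/\sigma)=O(n^{-0.03}),\]
which proves \eqref{eq oneD}.
\end{proof}

For the lower bound we evaluate \eqref{eq fourier} on a convenient family. Let $\mathcal V$ be the set of $v\in\Z^n$ with odd entries such that $\max|v_i|\leq\log^2n$, at least $n/\log^2n$ entries equal $1$, and $n\sum v_i^4\leq4|v|^4$. Write $I_v=(2/(\pi|v|^2))^{n/2}$.

\begin{proposition}\label{prop lower}
There is an absolute constant $c_0>0$ such that, for large $n\equiv1\pmod4$ and all $v\in\mathcal V$,
\[c_0I_v\leq\P(Sv=0)\leq e^{\tO(1)}I_v.\]
\end{proposition}

\begin{proof}
Let $f(\theta)=\prod_{i<j}\cos\pi x_{ij}$. Adding $1$ to a coordinate of $\theta$ multiplies $f$ by $(-1)^{n-1}=1$, so $\P(Sv=0)$ is the integral of $f$ over $(\R/\Z)^n$. Adding $\one/2$ to $\theta$ multiplies $f$ by $(-1)^{(n-1)\sum v_i/2}$, which is $1$ because $n\equiv1\pmod4$. We also use the identity
\begin{equation}\label{eq quad}
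\sum_{i<j}x_{ij}^2=\sum_i(|v|^2-2v_i^2)\theta_i^2+(v^T\theta)^2.
\end{equation}

Put $\epsilon=1/(8\log^2n)$ and $\Omega=[-\epsilon,\epsilon]^n$. On $\Omega$ we have $|x_{ij}|\leq1/4$, so $f>0$, and \eqref{eq quad} gives $\int_\Omega f\leq e^{\tO(1)}I_v$. For a lower bound, let the $\theta_i$ be independent centered Gaussians with variance $(\pi|v|)^{-2}$. Then $\E(v^T\theta)^2$ and $\E\sum x_{ij}^4$ are $O(1)$, and $\theta\in\Omega$ with probability $1-o(1)$. Since $\cos\pi x\geq\exp(-\pi^2x^2/2-O(x^4))$ for $|x|\leq1/4$, Markov's inequality and \eqref{eq quad} give $\int_\Omega f\geq c_0I_v$.

The set $\Omega+\one/2$ contributes the same amount as $\Omega$. We show that the rest of the torus contributes $o(I_v)$. We may restrict to $\Psi\leq n\log^2n$. Some index $i$ with $v_i=1$ then has $\sum_{j\neq i}\|\theta_j+\theta_iv_j\|^2=\tO(1)$. If $v_j=v_{j'}=1$, then $2\theta_i=x_{ij}+x_{ij'}-x_{jj'}$. Averaging over such $j,j'$ gives $\|2\theta_i\|^2=\tO(1/n)$. After translating by $\one/2$ if necessary, we have $\|\theta_i\|^2=\tO(1/n)$, and hence $\sum_j\|\theta_j\|^2=\tO(1)$.

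The set $T=\{j:\|\theta_j\|>\epsilon\}$ is therefore of size $\tO(1)$, and it is nonempty. For $j\in T$, all but $\tO(1)$ of the indices $j'$ with $v_{j'}=1$ have $\|x_{jj'}\|\geq\epsilon/2$. So the pairs meeting $T$ contribute a factor of at most $\exp(-n/\log^7n)$ to $|f|$. By \eqref{eq quad}, applied to the coordinates outside $T$, the other factors have integral at most $e^{\tO(1)}I_v$. There are $e^{\tO(1)}$ choices of $T$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
For (1), Lemma \ref{lem tame} allows us to restrict to tame matrices. They fall into $e^{\tO(r)}$ classes according to the pair $(R,K)$ of Lemma \ref{lem reg}. If $x\neq0$, the matrices of determinant $x$ in one class either have probability less than $e^{-2\ell}$ or form an admissible set. Proposition \ref{prop main} thus gives $\P(\det S=x)\leq e^{-\ell+\tO(n^{0.999})}$.

The same bound holds for the probability that $S$ is singular and $J_0$ is dissociated for its primitive null vector $v$. By symmetry and a union bound, it holds for the probability that $v$ has any dissociated set of size $|J_0|$.

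If $v$ has no such set, let $T$ be a maximal dissociated set. Then $v=Qv_T$ for a matrix $Q$ with entries in $\{0,\pm1\}$ whose rows in $T$ form the identity. The kernel of $SQ$ is spanned by the primitive vector $v_T$. Cramer's rule gives $\max|v_i|\leq n^{O(|J_0|)}\leq\exp(n^{0.01})$, and this case is covered by Proposition \ref{prop short}. This proves (1).

For (2), take $\sigma=\log n$. A vector whose entries are independent, with law proportional to $\gamma_\sigma$ on the odd integers, lies in $\mathcal V$ with probability $1-o(1)$. By \eqref{eq poisson} and \eqref{eq like},
\[\sum_{v\in\mathcal V}I_v\geq(1-o(1))\Big(\frac en\Big)^{n/2}=(1-o(1))\frac{(2\pi n)^{1/4}}{\sqrt{n!}}.\]
The vectors in $\mathcal V$ are primitive, and a Seidel matrix has at most two primitive null vectors. Proposition \ref{prop lower} now gives (2).
\end{proof}

We record what the theorem says about the questions from which we started.

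\begin{corollary}\label{cor}
The following hold as $n\to\infty$.
\begin{enumerate}
\item The proportion of graphs on $\{1,\dots,n\}$ that violate Ghorbani's conditions is at most $e^{o(n)}/\sqrt{n!}$. It equals $e^{o(n)}/\sqrt{n!}$ for $n\equiv1\pmod4$.
\item Uniformly in $0\leq\epsilon\leq1$, each of $\P(|\det S|\leq\epsilon\sqrt{n!})$ and $\P(\min_i|\lambda_i|\leq\epsilon)$ is at most $e^{o(n)}(\epsilon+1/\sqrt{n!})$.
\item For $n\equiv1\pmod4$, the proportion of singular Seidel matrices that have a null vector in $\{\pm1\}^n$ is $(8/(\pi e))^{n/2+o(n)}$. Here $8/(\pi e)<0.94$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (1) and (2) follow by summing the bounds of Theorem \ref{thm main} over $x$. For the eigenvalue bound, note that a tame matrix with $\min|\lambda_i|\leq\epsilon$ has $|\det S|\leq\epsilon e^{\ell+O(r)}$. For (3), switching shows that $S$ has a null vector in $\{\pm1\}^n$ with probability $2^{n-1}\P(S\one=0)$. This is $(8/(\pi n))^{n/2}e^{o(n)}$ by Proposition \ref{prop lower}, while $\P(\det S=0)=(e/n)^{n/2}e^{o(n)}$.
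\end{proof}

Our lower bound comes entirely from singular matrices, so for $n\not\equiv1\pmod4$ we obtain only the upper bound in Corollary \ref{cor}(1). We expect it to be sharp for those $n$ too, but we have no lower bound of the right order for a small nonzero determinant.

\end{document}
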